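\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the dying ReLU bounds for the\\ linear product structure initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep and narrow ReLU network can be a constant function before training begins. Chen, Hao, and He bounded the probability of this event for their linear product structure (LPS) initialization, with one argument for a single re-initialization and another for repeated re-initializations. We derive both bounds from one short, self-contained argument. Re-initialization biases the signs of the weights and preserves the distribution of their magnitudes, so each neuron takes a weighted majority vote of independent signs. It then suffices to follow two fixed inputs through the network. No Gaussian integral and no characterization of dead networks is needed. The argument gives the first bound with the optimal constant $\delta=\frac12$ and improves the second.
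\end{abstract}

\noindent{\bf Highlights}
\begin{itemize}
\item One elementary estimate covers any number of re-initializations;
\item The unspecified constant in the bound for one re-initialization can be taken to be $\frac12$;
\item No larger constant is possible.
\end{itemize}

\noindent{\bf Keywords:} weight initialization; dying ReLU; linear product structure; weighted majority

\section{Introduction}

Gradient-based training of a neural network depends on where it starts. The usual choices, {\it Xavier initialization} \cite{GB} and {\it He initialization} \cite{HZRS}, draw the weights from a symmetric distribution whose variance is matched to the width. For deep and narrow ReLU networks, such a draw often produces a constant function, and the network is then said to be {\it born dead}. Lu, Shin, Su, and Karniadakis \cite{LSSK} showed that, for symmetric distributions and hidden widths $m_\ell$, this has probability at most $1-\prod_\ell(1-2^{-m_\ell})$. They also lowered the bound by an asymmetric initialization, with a gain that depends on the widths and the data. Rister and Rubin \cite{RR} studied the tightness of the symmetric bound. Both works follow an input through the network and condition on one layer at a time, as we shall do.

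The {\it LPS initialization} of Chen, Hao, and He \cite{CHH} breaks the symmetry by redrawing negative parameters in randomly selected layers. Their main theoretical results \cite[Theorems 4.1 and 4.2]{CHH} bound the probability of being born dead after one and after $N$ re-initializations. The proof of the first starts from a characterization of dead networks in \cite{LSSK}. It splits into cases according to the sign of one weight and whether that weight is redrawn, and evaluates the cases by integrals of the error function. The resulting gain depends on the activations of the preceding layer. The second result has a separate proof, which estimates the chance that all hidden parameters are positive. We are not aware of a later proof of either result.

The contribution of this paper is a single, shorter proof of both results with sharper constants. It has three steps. First, after a layer has been selected $k$ times, each of its parameters is negative with probability $q=\frac12(\frac34)^k$, independently of its magnitude. Second, a neuron with such parameters is inactive at a given nonnegative input with probability at most $q$. Third, one active neuron almost surely keeps two distinct inputs distinct. The inequality behind the second step is known \cite{Lig}; it is a special case of the biased Erd\H{o}s--Ko--Rado theorem. We include its proof by Katona's circle method \cite{Kat}, in the continuous form due to Dinur and Friedgut \cite{DF} and Filmus \cite{Fil}. No result of the cited papers is assumed.

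\section{Problem setup and signs of weighted sums}

We keep the notation of \cite{CHH}. For $n\ge2$ and $\sigma(t)=\max\{t,0\}$, applied componentwise, the network is
\begin{equation}\label{net}
f^0(x)=x,\qquad f^\ell=\sigma(W^\ell f^{\ell-1}+b^\ell)\quad(1\le\ell\le n-1),\qquad y=W^nf^{n-1}+b^n,
\end{equation}
where $W^\ell\in\R^{m_\ell\times m_{\ell-1}}$ and $b^\ell\in\R^{m_\ell}$. Layer $\ell$ has $M_\ell=m_\ell(m_{\ell-1}+1)$ parameters. Fix any $c>0$ and let $\Omega=[-c,c]^{m_0}$. Following \cite{LSSK}, the event that the network is born dead in $\Omega$ is
\[
D=\{y\text{ is constant on }\Omega\}.
\]
It contains the event that some hidden layer vanishes on $\Omega$, so our bounds apply to that event too.

Call a real random variable $X$ {\it $q$-signed} if it has a density, its sign is independent of $|X|$, and $P(X<0)=q$. For a single neuron we have the following estimate.

\begin{lemma}\label{lem}
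Let $0<q\le\frac12$, let $X_1,\dots,X_d$ be independent and $q$-signed, and let $a_1,\dots,a_d\ge0$ be not all zero. Then
\[
P(a_1X_1+\dots+a_dX_d\le0)\le q.
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:lem}.
\end{proof}

\section{Re-initialization and the distribution of the weights}

The random model is stated in {\bf Algorithm \ref{alg}}. The LPS initialization uses $p_\ell=2^\ell/(2^{n+1}-1)$, $v_\ell^2=2/M_\ell$ for $\ell<n$, and $v_n^2=1/(m_{n-1}+1)$. Our results hold for arbitrary $p_\ell\in(0,1]$ and $v_\ell>0$.

\begin{algorithm}[ht]
\caption{LPS initialization with $N$ re-initializations}\label{alg}
All random choices are independent.

\smallskip
{\bf Step 1.} For each $\ell$, draw every entry of $(W^\ell,b^\ell)$ from $\mathcal N(0,v_\ell^2)$.

\smallskip
{\bf Step 2 (repeated for $N$ rounds).} Select each layer $\ell$ with probability $p_\ell$. In a selected layer, replace each nonpositive entry, with probability $\frac12$, by a new draw from $\mathcal N(0,v_\ell^2)$.
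\end{algorithm}

Condition on the layer selections, and let $K_\ell$ be the number of rounds that select layer $\ell$. Different entries use different draws and coins, so they are independent. An entry starts negative with probability $\frac12$. Each selection turns a negative entry positive with probability $\frac14$ and leaves a positive entry alone. Which draw is finally kept depends only on the coins and the signs of the draws, and these are independent of the magnitudes of the draws. Hence the final magnitude is distributed as $|\mathcal N(0,v_\ell^2)|$ and is independent of the final sign. Therefore, given the selections,
\begin{equation}\label{law}
\text{all entries are independent, and those of layer $\ell$ are $q_\ell$-signed, with } q_\ell=\tfrac12\left(\tfrac34\right)^{K_\ell}.
\end{equation}

\begin{remark}\label{rem:model}
Algorithm \ref{alg} is the model used in the proofs of \cite{CHH}. The pseudocode printed there differs from it in two ways.
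\begin{itemize}
\item {\bf Redrawn entries:} The restriction to negative entries appears in the appendix of \cite{CHH} but not in the pseudocode. Without it, re-initialization would not change the distribution of the network.
\item {\bf Selected layers:} The proofs select layer $\ell$ with probability $p_\ell$ regardless of the earlier layers. The pseudocode reads the selections from the binary digits of a random integer in $(0,2^{n+1}-1)$, which makes them dependent. Proposition \ref{prop} covers this rule as well.
\end{itemize}
\end{remark}

\section{Theoretical analysis of the dying ReLU}

The next two theorems contain the theorems with the same numbers in \cite{CHH}. We write $t_+=\max\{t,0\}$.

\begin{theorem}\label{thm1}
{\bf (One re-initialization)} Let the network \eqref{net} be generated by Algorithm \ref{alg} with $N=1$. Then, for $\delta=\frac12$ and hence for every $\delta\le\frac12$,
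\begin{equation}\label{one}
P(D)\le1-\prod_{\ell=1}^{n-1}\left(1-2^{-m_\ell}\left(1-p_\ell+p_\ell\left(1-\tfrac\delta2\right)^{m_\ell}\right)\right).
\end{equation}
\end{theorem}
\begin{proof}
This is the case $N=1$ of \eqref{main} below.
\end{proof}

\begin{theorem}\label{thm2}
{\bf (Multiple re-initializations)} Let the network \eqref{net} be generated by Algorithm \ref{alg} with any $N\ge0$. Then
\begin{align}
P(D)&\le1-\prod_{\ell=1}^{n-1}\left(1-2^{-m_\ell}\left(1-p_\ell+p_\ell\left(\tfrac34\right)^{m_\ell}\right)^N\right)\label{main}\\
&\le1-\prod_{\ell=1}^{n-1}\left(1-\frac{M_\ell}2\left(1-\frac{p_\ell}4\right)^N\right)_+,\label{many}
\end{align}
and both bounds tend to $0$ as $N\to\infty$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}
Three points complete the comparison with \cite{CHH}.
\begin{itemize}
\item {\bf Positive parts:} The bound \eqref{many} is printed in \cite{CHH} without positive parts. The two forms agree when all factors are nonnegative, in particular for large $N$. Some such convention is necessary: for $n=3$, $N=1$, and all widths equal to $2$, the printed bound is $1-(-1.9)(-1.8)<0$.
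\item {\bf Optimality:} Let $n=2$. If all entries of $b^1$ are negative, then $f^1$ vanishes on $\Omega$ for all small $c$. Thus $\liminf_{c\to0}P(D)\ge\E\,q_1^{m_1}$, which equals the right side of \eqref{main} by \eqref{moment} below. In particular, \eqref{one} fails for every $\delta>\frac12$ when $m_1=1$ and $c$ is small. Shrinking the domain was used for the same purpose in the symmetric case in \cite{RR}.
\item {\bf Zero biases:} As noted in \cite{CHH}, one may also set all biases to zero. Both theorems remain true. In Appendix \ref{app:main} we then have $u'=0$, hence $u\ne0$, and Lemma \ref{lem} applies with coefficients $u$ in place of $(u,1)$.
\end{itemize}
\end{remark}

Independence of the layer selections enters only in the final averaging. The following supplement, which is not needed for the theorems, removes it.

\begin{proposition}\label{prop}
{\bf (Dependent selections)} In Algorithm \ref{alg}, let the set of layers selected in a round have any distribution that includes layer $\ell$ with probability at least $p_\ell$, for each $\ell<n$. Keep all other independence assumptions. Then \eqref{many} still bounds $P(D)$, and for $N=1$ the bound \eqref{one} holds with $\delta=\frac14$.
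\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:dep}.
\end{proof}

The binary-digit rule of Remark \ref{rem:model} is an instance, since it selects each hidden layer with probability $\frac12\ge2^\ell/(2^{n+1}-1)$.

\section{Conclusion}

LPS re-initialization changes the distribution of a network only through the signs of its parameters. At a nonnegative input, a neuron is no more likely to be inactive than one of its parameters is to be negative. Applying this fact along the paths of two inputs gives both dying ReLU bounds of \cite{CHH} and determines the best constant in the first. These bounds concern the network at initialization and make no claim about neurons that die during training.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

The sum $S=\sum_ia_iX_i$ has a density, so it suffices to bound $P(S<0)$. Condition on the magnitudes $|X_i|$ and give index $i$ the mass $a_i|X_i|$. Then $S<0$ exactly when the indices with $X_i<0$ carry more than half of the total mass.

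Place the masses at independent uniform points of the circle $\R/\mathbb Z$. Let $T$ be the set of $t$ for which the arc $[t,t+q)$ carries more than half of the total mass. A fixed arc contains each index independently with probability $q$, as does the set $\{i:X_i<0\}$. So the conditional probability of $S<0$ equals $P(t\in T)$ for every $t$. Integrating over $t$ shows that it equals the expected length of $T$.

Two disjoint arcs cannot both carry more than half of the mass. If $T$ is nonempty, rotate the circle so that $0\in T$. Then $T\subset[-q,q)$. Moreover, since $2q\le1$, the set $T$ contains at most one of $s$ and $s+q$ for each $s\in[-q,0)$. Hence $T$ always has length at most $q$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{app:main}

Fix the inputs $x=(c,0,\dots,0)$ and $x'=0$ in $\Omega$, and put
\[
A_\ell=\{f^\ell(x)\ne f^\ell(x')\},\qquad0\le\ell\le n-1.
\]
The event $A_0$ is certain. Let $P'$ denote probability given the layer selections, so that \eqref{law} applies.

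\medskip\noindent{\bf One layer:}
Let $1\le\ell\le n$. Condition also on the layers before $\ell$, and suppose that $A_{\ell-1}$ holds. Then $u=f^{\ell-1}(x)$ and $u'=f^{\ell-1}(x')$ are fixed, distinct, nonnegative vectors. Every row $(w,b)$ of $(W^\ell,b^\ell)$ satisfies
\begin{equation}\label{sep}
w\cdot u+b\ne w\cdot u'+b\quad\text{almost surely},
\end{equation}
because $w$ has a density. Two distinct numbers have distinct images under $\sigma$ if one of them is positive. So for $\ell<n$, up to a null set, $A_\ell$ can fail only if $w\cdot u+b\le0$ for all $m_\ell$ rows. The rows are independent, and Lemma \ref{lem} with coefficients $(u,1)$ bounds the probability of this by $q_\ell^{m_\ell}$. Hence
\[
P'(A_\ell)\ge(1-q_\ell^{m_\ell})\,P'(A_{\ell-1}).
\]

\noindent{\bf All layers:}
On $A_{n-1}$, \eqref{sep} with $\ell=n$ gives $y(x)\ne y(x')$ almost surely, so the network is not born dead. Iterating the last inequality and averaging over the selections, we obtain
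\begin{equation}\label{avg}
1-P(D)\ge\E\prod_{\ell=1}^{n-1}(1-q_\ell^{m_\ell}).
\end{equation}
The $K_\ell$ are independent, so the expectation factors. Since $K_\ell$ is binomial with parameters $N$ and $p_\ell$,
\begin{equation}\label{moment}
\E\,q_\ell^{m_\ell}=2^{-m_\ell}\left(1-p_\ell+p_\ell\left(\tfrac34\right)^{m_\ell}\right)^N\le\tfrac12\left(1-\tfrac{p_\ell}4\right)^N.
\end{equation}
The equality gives \eqref{main}. The inequality gives \eqref{many}, as $M_\ell\ge1$ and the factors in \eqref{main} are positive. Both bounds tend to $0$ because each $p_\ell>0$. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:dep}

Both claimed bounds are nonincreasing in each $p_\ell$, so we may take $p_\ell$ to be the exact selection probability. The proofs of \eqref{avg} and \eqref{moment} do not use independence between the $K_\ell$. By \eqref{avg} and Jensen's inequality,
\[
1-P(D)\ge\prod_{\ell=1}^{n-1}g_\ell,\qquad g_\ell=\exp\E\log(1-q_\ell^{m_\ell}).
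\]
We bound each factor and drop the index $\ell$.

\medskip\noindent{\bf Any $N$:}
We have $\log(1-z)\ge-2z$ on $[0,\frac12]$. Together with \eqref{moment} and $M\ge2$, this gives
\[
g\ge\exp(-2\,\E\,q^m)\ge(1-2\,\E\,q^m)_+\ge\left(1-\tfrac M2\left(1-\tfrac p4\right)^N\right)_+.
\]

\noindent{\bf The case $N=1$:}
Put $\alpha=(\frac12)^m$ and $\beta=(\frac38)^m$. Since $\log\frac{1-\beta}{1-\alpha}\ge\alpha-\beta$,
\[
g=(1-\alpha)\left(\frac{1-\beta}{1-\alpha}\right)^p\ge(1-\alpha)\bigl(1+p(\alpha-\beta)\bigr)
=1-\alpha+p\alpha\left(1-\left(\tfrac48\right)^m-\left(\tfrac68\right)^m+\left(\tfrac38\right)^m\right).
\]
Convexity of $t^m$ gives $(\frac48)^m+(\frac68)^m\le(\frac38)^m+(\frac78)^m$. Therefore $g\ge1-\alpha\bigl(1-p+p(\frac78)^m\bigr)$, which is the factor in \eqref{one} with $\delta=\frac14$. \qed

\end{document}
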